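# Meta-Kriging: The Exact Wasserstein Cost of a Kernel Median

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Wasserstein Concentration of Kernel Meta-Posteriors

We ask which kernel should be used to merge subset posteriors when the result is judged in Wasserstein distance. Meta-kriging (Guhaniyogi and Banerjee, 2018) fits a spatial model to each of $K$ data subsets. It embeds the posteriors $p_1,\dots,p_K$ in a reproducing kernel Hilbert space (RKHS) and reports their geometric median $\pi^*$, the meta posterior. The kernel in use is Gaussian (see also Banerjee, 2020).

Write $W(P,w_0)$ for the Wasserstein-1 distance from $P$ to the point mass at the true surface $w_0$. Theorem 1.4 in the web appendix of Guhaniyogi and Banerjee (2018) states that if $\Pr[W(p_k,w_0)\ge\epsilon]<p<\alpha<1/2$ for all $k$, then

$$\Pr[W(\pi^*,w_0)>C_\alpha\epsilon]\le e^{-K\,I(\alpha,p)},\qquad I(\alpha,p)=(1-\alpha)\log\frac{1-\alpha}{1-p}+\alpha\log\frac{\alpha}{p}, \tag{1}$$

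where $C_\alpha=(1-\alpha)/\sqrt{1-2\alpha}$. The result behind (1), Theorem 2.1(a) of Minsker et al. (2017), controls only the kernel distance in which the median is computed. Is there a kernel for which (1) is true?

We show that there is none, whatever constant replaces $C_\alpha$, and we find the best possible substitute. Suppose $w_0$ lies in a ball of radius $R$ in a Hilbert space of dimension $d\le\infty$. As $R/\epsilon\to\infty$, the smallest factor that can replace $C_\alpha$, over all kernels, is asymptotic to

$$\gamma_d\,B_\alpha\log\frac R\epsilon,\qquad B_\alpha=\frac{\alpha}{\sqrt{1-2\alpha}},\qquad \gamma_d=\frac{2\,\Gamma(\frac{d+1}2)}{\sqrt{\pi d}\;\Gamma(\frac d2)},\qquad \gamma_\infty=\sqrt{\frac2\pi}. \tag{2}$$

For log-concave subset posteriors the best factor has order $\sqrt{\log(R/\epsilon)}$. One closed-form kernel, a modified thin-plate spline, attains both bounds.

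The closest earlier work is that of Minsker (2015) and Minsker et al. (2017), whose guarantees for kernel medians are in the RKHS norm. Medians taken in a Wasserstein metric lose only a constant (Minsker et al., 2017; see also Madrid Padilla et al., 2025). They are different procedures, and they require transport distances between subset posteriors. General comparisons of the two distances are too weak to give (2). For a bounded kernel, an inequality $W_1\le C\,\mathrm{MMD}^{\delta}$ over all measures on a ball of $\mathbb R^d$, where MMD is the kernel distance, forces $\delta\le2/d$ (Vayer and Gribonval, 2023). We avoid this obstacle because one of our two measures is a point mass.

The argument has two steps. First we construct a function of small RKHS norm that dominates the distance to $w_0$, and combine it with a sharpened form of Minsker's median lemma. Then we show that every kernel, near some point, confuses a Cauchy-like posterior with well-concentrated ones.

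### 1.0.1 Notations

We work under two conventions.

(a) The parameter space $\mathbb X$ is a separable real Hilbert space with norm $|\cdot|$ and dimension $d\in\{1,2,\dots,\infty\}$. For spatial surfaces, $\mathbb X=L_2([0,1]^2)$. Finite $d$ covers regression coefficients and predictions at finitely many sites.

(b) The truth satisfies $|w_0|\le R$, with $R$ known. The supports of the subset posteriors are unrestricted. We take $0<\epsilon\le R$ and put $L=\log(R/\epsilon)$.

The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\mu(f)=\int f\,d\mu$. Let $Z$ have the law of $|N(0,I_d)|/\sqrt d$, with $Z=1$ if $d=\infty$. Then $\gamma_d=\sqrt{2/\pi}\,EZ$. Since $EZ^2=1$ and $EZ^4\le 3$, we have $0.4<\gamma_d<0.8$. Also $\gamma_d\to\gamma_\infty$.

**Distances between probability measures:**

The Wasserstein distance to a point mass is $W(P,w)=\int|y-w|\,P(dy)$, which is linear in $P$.

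By a *kernel* we mean a measurable positive definite function $\rho$, bounded on bounded sets, with separable RKHS. As in Minsker et al. (2017), we require it to be characteristic: the embedding $P\mapsto\int\rho(\cdot,y)P(dy)$ is injective on the probability measures with $\int\sqrt{\rho(y,y)}\,P(dy)<\infty$. We identify these measures with their embeddings, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the RKHS norm and inner product.

The meta posterior $\pi^*$ minimizes $\sum_k\|z-p_k\|$ over $z$. It is a mixture of the $p_k$, and it is unique unless they are collinear. Our upper bounds hold for every minimizer.

**Framework:**

Call $p_k$ *good* if $W(p_k,w_0)\le\epsilon$. The *inflation factor* of a kernel is

$$M(\rho)=\sup\ W(\pi^*,w_0)/\epsilon .$$

The supremum is over $|w_0|\le R$, all $K$, and all $p_1,\dots,p_K$ of which at least $(1-\alpha)K$ are good. Let $M^{\rm lc}(\rho)$ be the same supremum when every $p_k$ is log-concave, meaning that its finite-dimensional projections are. This class contains all Gaussian process posteriors.

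The kernel we propose is

$$\rho_R(x,y)=\frac{R^2}4-\psi(|x-y|)+g(x)g(y),\qquad \psi(t)=\frac{t^2}{4}\log\Big(1+\frac{R^2}{t^2}\Big),\qquad g(x)=(|x|-R)_+ , \tag{3}$$

with $\psi(0)=0$. At short range it behaves like the thin-plate spline $t^2\log t$ (Duchon, 1977). It does not depend on $\epsilon$, $\alpha$ or $d$.

### 1.1 Results

We first show that, with the Gaussian kernel, (1) fails in the spatial model for which it was stated.

**Theorem 1.1** *Let $y(s)=w_0(s)+N(0,1)$, with sites independent and uniform on $[0,1]^2$. Let the prior be a centered Matérn or tapered Matérn process, and let $\rho(x,y)=e^{-|x-y|^2}$. Fix $K\ge3$ and the subset size $n$. There are $c,C$, depending on these choices, such that for every small $q>0$ some $w_0\in C^\infty$ with $|w_0|\le1$ satisfies*

$$\Pr\big[W(p_k,w_0)\ge C\sqrt{\log(1/q)}\big]\le Cq\ \text{ for all }k,\qquad \Pr\big[W(\pi^*,w_0)\ge cq^{-1/2}\big]\ge cq .$$

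**Remark:** Inequality (1) would bound the second probability by $O(q^{\alpha K})$, so it fails whenever $\alpha K>1$. The surface varies with $q$, so this does not contradict consistency at a fixed $w_0$.

The Gaussian kernel also fails locally. For a unit vector $e$, apply Lemma 1.7 below to $A_\pm=\delta_{\pm\epsilon e}$ and $Q=(\delta_{te}+\delta_{-te})/2$. Symmetry gives $v\perp D$, while $\|D\|\asymp\epsilon$ and $\|v\|=O(t^2+\epsilon^2)$. Hence $\pi^*$ can place all its mass at distance $t\asymp\sqrt\epsilon$ from $w_0=0$. Adding a linear term to the kernel, as in Proposition 2.6 of Minsker et al. (2017), does not change this.

The next two theorems give the answer to our question.

**Theorem 1.2** *For all $d\le\infty$, $\alpha\in(0,1/2)$ and $\epsilon\le R$,*

1. $M(\rho_R)\le\gamma_dB_\alpha L+C(1+B_\alpha)$;
2. $M^{\rm lc}(\rho_R)\le C(1+B_\alpha)\sqrt{L+2}$.

**Theorem 1.3** *Fix $d\le\infty$ and $\alpha\in(0,1/2)$. With infima over all kernels,*

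1. $\inf_\rho M(\rho)\ge(\gamma_dB_\alpha-o(1))L$ *as $L\to\infty$;*
2. $\inf_\rho M^{\rm lc}(\rho)\ge c\,\alpha\sqrt L$ *for all large $L$.*

**Remark:** The competing kernels need not be stationary or continuous, and they may be tuned to $\epsilon,R,\alpha$ and $d$. They must only be chosen before the subset posteriors are seen. Letting $R\to\infty$ shows that, without a bound on $w_0$, every kernel has an infinite inflation factor.

We now state the corrected form of (1), and show that the logarithm occurs for true posteriors under a correct model.

**Theorem 1.4**

1. *Let $p_1,\dots,p_K$ be independent, with $\Pr[W(p_k,w_0)>\epsilon]\le p$. Let at most $\alpha_0K$ of them be replaced by arbitrary measures with finite mean, where $p+\alpha_0<\alpha<1/2$. Under the kernel $\rho_R$,*
$$\Pr\big[W(\pi^*,w_0)>\epsilon\{\gamma_dB_\alpha L+C(1+B_\alpha)\}\big]\le e^{-K\,I(\alpha-\alpha_0,\,p)} .$$
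*If all $K$ measures are log-concave, the factor in braces may be replaced by $C(1+B_\alpha)\sqrt{L+2}$.*

2. *Fix $p\in(0,1/2)$ and $\theta\in(0,1)$, and let $L\ge L_0(d,p,\theta)$. For every kernel there is a correctly specified Bayesian model, with i.i.d. subsets and no contamination, in which $\Pr[W(p_k,w_0)>\epsilon]\le p$ but*
$$\Pr\big[W(\pi^*,w_0)\ge(1-\theta)\gamma_dB_p\,\epsilon L\big]\to1\qquad(K\to\infty).$$

**Remark:** Letting $\alpha\downarrow p$ with $\alpha_0=0$ shows that the constants in the two parts agree.

For meta-kriging, take a Matérn prior of smoothness $\nu$, and a surface of Hölder and Sobolev smoothness $\chi$, with $\min(\nu,\chi)>1$. Then $E\,W(p_k,w_0)^2=O(r_n^2)$, where $r_n=n^{-\min(\nu,\chi)/(2\nu+2)}$ (van der Vaart and van Zanten, 2011, Theorems 2 and 5). Part 1 and Markov's inequality give

$$W(\pi^*,w_0)=O\big(r_n\sqrt{\log n}\big)$$

with probability at least $1-e^{-cK}$. This remains true if the sites and responses in a tenth of the subsets are altered arbitrarily, since their posteriors stay Gaussian. Our log-concave lower bound uses uniform distributions, so we do not claim that $\sqrt{\log n}$ is needed for exactly Gaussian posteriors.

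One might hope to remove the logarithm by using the kernel distances differently. A *distance rule* is any method that returns a mixture $\sum_k\lambda_kp_k$ whose weights are a function of the matrix $(\|p_k-p_l\|)_{k,l}$. Examples are the geometric median, its versions with thresholded weights, and the metric median in the kernel distance.

**Theorem 1.5** *Let $\alpha=1/3$ and let $K$ be a multiple of $3$. For every kernel and every distance rule, the inflation factor is at least $(\gamma_d/\sqrt3-o(1))L$, uniformly in the kernel and the rule.*

**Remark:** Since $B_{1/3}=1/\sqrt3$, the geometric median with kernel (3) is optimal among all kernels and distance rules at $\alpha=1/3$, including the leading constant.

## Part B: Proofs of the theorems

By convexity, $z$ is a geometric median of $z_1,\dots,z_K$ if and only if

$$\Big\|\sum_{k:\,z_k\ne z}\frac{z-z_k}{\|z-z_k\|}\Big\|\le\#\{k:z_k=z\}. \tag{4}$$

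Strict inequality implies uniqueness. If $z$ differs from every $z_k$, then $z=\sum_k\lambda_kz_k$ with $\lambda_k\propto\|z-z_k\|^{-1}$.

Our first lemma refines Lemma 2.1 of Minsker (2015) by measuring distance to the convex hull of the good points. This is why $B_\alpha$, and not $C_\alpha$, appears in (2). A similar use of (4) occurs in Theorem 3.3 of Minsker and Strawn (2023).

**Lemma 1.6** *Suppose $\|z_k-z_0\|\le\eta$ for all $k\in G$, where $|G|\ge(1-\alpha)K$. Then every geometric median $z$ is within $B_\alpha\eta$ of the convex hull of $\{z_k:k\in G\}$.*

**Proof** We may assume $r_k=\|z-z_k\|>0$ for $k\in G$. Put $A=\sum_Gr_k^{-1}$, $\beta_k=r_k^{-1}/A$ and $\bar z=\sum_G\beta_kz_k$. By (4), $A\|z-\bar z\|\le K-|G|\le\alpha|G|/(1-\alpha)$. Moreover,

$$\Big(\frac{|G|}{A}\Big)^2=\Big(\sum_G\beta_kr_k\Big)^2\le\sum_G\beta_kr_k^2=\|z-\bar z\|^2+\sum_G\beta_k\|z_k-\bar z\|^2\le\|z-\bar z\|^2+\eta^2 .$$

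Thus $(1-\alpha)^2\|z-\bar z\|^2\le\alpha^2(\|z-\bar z\|^2+\eta^2)$, which is the claim. ∎

**Lemma 1.7** *Let $A_\pm=z_0\pm D$ and $Q=z_0+v$, where $D\ne0$, $v\perp D$ and $\|v\|\le\beta\|D\|$. Suppose $\beta<B_p$. If a list consists of copies of $A_+,A_-,Q$ in proportions sufficiently close to $(\frac{1-p}2,\frac{1-p}2,p)$, its unique geometric median is $Q$.*

**Proof** Let the proportions be $a_+,a_-,a_0$. At $z=Q$, the left side of (4) divided by $K$ is at most $(1-a_0)\beta/\sqrt{1+\beta^2}+|a_+-a_-|$. The condition $\beta<B_p$ says that $\beta/\sqrt{1+\beta^2}<p/(1-p)$. So the bound is less than $a_0$ near the stated proportions. ∎

**Proof of Theorem 1.1** We first claim that for each $a>0$ there is $\eta>0$ with the following property. If $a\le\|z_k\|\le1$ and $|\langle z_k,z_l\rangle|\le\eta$ for $k\neq l$, then all mixture weights of the median are at least $\eta$.

If not, compactness of Gram matrices and weights yields nonzero orthogonal vectors whose median has a zero weight. For orthogonal vectors, the $K-1\ge2$ unit vectors pointing from $z_k$ to the other points have positive inner products. Their sum has norm greater than one, so by (4) no $z_k$ is a median. The median therefore has a representation with all weights positive. This contradicts linear independence and proves the claim.

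Let $\kappa$ be the prior covariance and $\sigma^2$ its variance. Given sites $\mathbf s$ and responses $\mathbf y$, the subset posterior is Gaussian. Its mean is $H_{\mathbf s}\mathbf y=\kappa(\cdot,\mathbf s)(\kappa(\mathbf s,\mathbf s)+I)^{-1}\mathbf y$, and its covariance has trace at most $\sigma^2$. Jensen's inequality gives $\|p_k\|^2\ge e^{-2\sigma^2}$. Chebyshev's inequality shows that $\langle p_k,p_l\rangle\to0$, uniformly, as the two means move apart. By the claim, all weights are at least $\eta$ once the $K$ means are sufficiently separated.

We always have $|H_{\mathbf s}\mathbf y|\le C|\mathbf y|$. Since $\kappa$ is continuous and strictly positive definite, we also have $|H_{\mathbf s}\mathbf y|\ge c|\mathbf y|$ for $\mathbf s$ in some product $O=O_1\times\dots\times O_n$ of disjoint open sets. Take a square of area $q$ in $O_1$. Let $w_0$ be a smooth bump supported there, with $0\le w_0\le q^{-1/2}$ and $w_0=q^{-1/2}$ on half of the square.

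With probability at least $1-nq$, a subset misses the square. In that case $\mathbf y$ is pure noise and $W(p_k,w_0)\le C|\mathbf y|+\sigma+1$. A Gaussian tail bound gives the first assertion.

For the second, consider the event on which all $K$ designs lie in $O$ and the following hold:

- Subset 1 has a site where $w_0=q^{-1/2}$, and its noise vector has norm at most one.
- Each subset $k\ge2$ misses the square, and its noise vector has norm in $[\Lambda^k,2\Lambda^k]$.

For fixed $\Lambda$ this event has probability at least $cq$. If $\Lambda$ is large and $q$ is small, the means are sufficiently separated, and the first has norm at least $cq^{-1/2}$. Hence $W(\pi^*,w_0)\ge\eta W(p_1,w_0)\ge\eta(cq^{-1/2}-1)$. ∎

We turn to the kernel (3). Start from

$$4\psi(t)=\int_0^{R^2}\frac{t^2}{t^2+u}\,du,\qquad \frac{t^2}{t^2+u}=\int_0^\infty(1-e^{-t^2s})\,ue^{-us}\,ds .$$

Integrating over $u$ and putting $s=1/(2r^2)$ gives

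$$\psi(t)=\int_0^\infty\big(1-e^{-t^2/2r^2}\big)\,r\,\omega_\infty(r)\,dr,\qquad\omega_\infty(r)=1-(1+z)e^{-z},\quad z=\frac{R^2}{2r^2}. \tag{5}$$

Here $0\le1-\omega_\infty(r)\le\min(1,2r^2/R^2)$. Letting $t\to\infty$ shows that $\int r\omega_\infty\,dr=R^2/4$.

So $R^2/4-\psi$ is a mixture of Gaussian kernels, and $\rho_R$ is positive definite. It is also characteristic. Indeed, if $\|\mu\|=0$, then for some $r$ we have $\int e^{-|y-w|^2/2r^2}\mu(dy)=0$ for all $w$. The measure $e^{-|y|^2/2r^2}\mu(dy)$ then has zero Laplace transform, so $\mu=0$.

The sharp constant in finite dimension needs a finer decomposition. Let $\Theta$ be uniform on the sphere of radius $\sqrt d$, independent of $Z$, and put $\Omega(t)=E\cos(t\Theta_1)$. For $d=\infty$ take $\Theta_1\sim N(0,1)$. Then $\Omega(|x-y|)$ is positive definite on $\mathbb X$, and $0\le 1-\Omega(t)\le\min(2,t^2/2)$. Since $Z\Theta_1$ is standard normal, $E\,\Omega(Zt)=e^{-t^2/2}$.

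Put $\omega(r)=E[Z^2\omega_\infty(Zr)]$. A change of variables in (5) gives

$$\psi(t)=\int_0^\infty\{1-\Omega(t/r)\}\,r\,\omega(r)\,dr,\qquad\int_0^\infty r\,\omega(r)\,dr=\frac{R^2}4,\qquad0\le1-\omega(r)\le\min\Big(1,\frac{6r^2}{R^2}\Big). \tag{6}$$

We will also use

$$\int_0^\infty\{1-\Omega(t/r)\}\,dr=\frac\pi2\,t\,E|\Theta_1|=\frac t{\gamma_d}. \tag{7}$$

Write $h_r(y)=1-\Omega(|y-w_0|/r)$. Let $\mu$ be a difference of two probability measures with finite means. The Cauchy–Schwarz inequality in the RKHS of each kernel $\Omega(|x-y|/r)$ gives

$$\|\mu\|^2\ge\int_0^\infty\mu(h_r)^2\,r\,\omega(r)\,dr+\mu(g)^2 . \tag{8}$$

In every dimension, (8) also holds with $(\Omega,\omega)$ replaced by $(e^{-t^2/2},\omega_\infty)$.

**Lemma 1.8** *Let $|w_0|\le R$. The kernel $\rho_R$ has the following properties.*

1. *If $W(P,w_0)\le\epsilon$, then $\|P-\delta_{w_0}\|\le\epsilon\sqrt{L+2}$.*
2. *There is a function $f$ with $|y-w_0|-2\epsilon\le f(y)\le37|y-w_0|$ and $|\mu(f)|\le(\gamma_d^2L+C)^{1/2}\|\mu\|$ for all $\mu$ as in (8).*
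3. *If $P$ is log-concave, then $W(P,w_0)\le C\|P-\delta_{w_0}\|$.*

**Proof** Put $t=|y-w_0|$. Then $g(w_0)=0$ and $t-2R\le g(y)\le t$.

1. With $\ell=L+3/2$,
$$\|\delta_y-\delta_{w_0}\|^2=2\psi(t)+g(y)^2\le t^2\{\ell+\log_+(\epsilon/t)\}.$$
Since $t\log_+(\epsilon/t)\le\epsilon/e$, this gives $\|\delta_y-\delta_{w_0}\|\le t\sqrt\ell+\epsilon/(2e\sqrt\ell)$. Integrate against $P$ and use $\sqrt\ell+1/(2e\sqrt\ell)\le\sqrt{\ell+1/2}$.

2. Let $a(r)=\gamma_d\mathbf 1\{r>\epsilon\}/r+136/R$, and define
$$f(y)=\int_0^\infty a(r)h_r(y)\,r\,\omega(r)\,dr+2g(y)=\gamma_d\int_\epsilon^\infty h_r(y)\,\omega(r)\,dr+\frac{136}R\psi(t)+2g(y).$$
The upper bound on $f$ follows from (7) and $\psi(t)\le Rt/4$. For the lower bound, (6) and (7) give
$$t-\gamma_d\int_\epsilon^\infty h_r\,\omega\,dr\le2\gamma_d\epsilon+\gamma_d\int_0^\infty\frac{t^2}{2r^2}\min\Big(1,\frac{6r^2}{R^2}\Big)dr\le2\epsilon+\frac{2t^2}R .$$
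If $t\le4R$, then $\psi(t)\ge t^2/68$, so $f(y)\ge t-2\epsilon$. If $t>4R$, then $f(y)\ge2g(y)\ge t$.

   By (6), $\int_\epsilon^\infty r^{-1}\omega\,dr\le L+1/4$ and $\int_0^\infty\omega\,dr\le5R/4$. Hence $\int a^2r\omega\,dr+4\le\gamma_d^2L+C$. The bound on $\mu(f)$ follows from (8) and Cauchy–Schwarz.

3. Let $t_0=W(P,w_0)$. If $t_0>4R$, then $\|P-\delta_{w_0}\|\ge P(g)\ge t_0/2$.

   Suppose $t_0\le4R$. Moment equivalence for log-concave measures (Borell, 1974) states that $\int|y-w_0|^2P(dy)\le Ct_0^2$, with $C$ independent of the dimension. The Paley–Zygmund inequality then gives $P(|y-w_0|\ge t_0/2)\ge c$. In the Gaussian version of (8), we therefore have $P(h_r)\ge c$ and $\omega_\infty(r)\ge c$ for all $r\le t_0/4$. Integrating over these $r$ gives $\|P-\delta_{w_0}\|^2\ge ct_0^2$. ∎

**Proof of Theorem 1.2** Put $\eta=\epsilon\sqrt{L+2}$. By Lemmas 1.6 and 1.8(1), some mixture $\bar p$ of good posteriors satisfies $\|\pi^*-\bar p\|\le B_\alpha\eta$. Lemma 1.8(2) gives

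$$W(\pi^*,w_0)\le2\epsilon+\bar p(f)+(\pi^*-\bar p)(f)\le39\epsilon+B_\alpha\epsilon\sqrt{(\gamma_d^2L+C)(L+2)} .$$

This proves part 1.

For part 2, note that $\|\pi^*-\delta_{w_0}\|\le(1+B_\alpha)\eta$. If $\pi^*$ equals some $p_k$, apply Lemma 1.8(3) directly. Otherwise $\pi^*=\sum_k\lambda_kp_k$ with $\lambda_k\propto1/r_k$, where $r_k=\|\pi^*-p_k\|$. More than half of the $r_k$ are at most $(2+B_\alpha)\eta$. Hence $\sum_k\lambda_kr_k=K/\sum_kr_k^{-1}\le2(2+B_\alpha)\eta$, and

$$W(\pi^*,w_0)=\sum_k\lambda_kW(p_k,w_0)\le C\sum_k\lambda_k\|p_k-\delta_{w_0}\|\le C(5+3B_\alpha)\eta .\qquad∎$$

The next lemma is the main step in the lower bounds. It rests on the classical fact that the square root of the Laplacian and the gradient have the same $L_2$ norm. A related constant, matching $\gamma_1=2/\pi$, appears in the optimal margin for embedding half-intervals (Forster et al., 2003).

**Lemma 1.9** *Fix $\beta>0$ and $\theta\in(0,1)$, and let $L\ge L_0(d,\beta,\theta)$. For every kernel there are a point $w_0$ and finitely supported probability measures $A_+,A_-,Q$ on the ball of radius $R$, each with an atom at $w_0$, such that*

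$$W(A_\pm,w_0)\le\epsilon,\qquad W(Q,w_0)\ge(1-\theta)\beta\gamma_d\,\epsilon L .$$

*Moreover, $D=(A_+-A_-)/2$ and $v=Q-(A_++A_-)/2$ satisfy $D\ne0$, $v\perp D$ and $\|v\|\le\beta\|D\|$.*

**Proof** We may assume $\mathbb X=\mathbb R^d$ with $d<\infty$. The case $d=\infty$ follows by restricting to a subspace of large dimension.

*Step 1: a folded grid.* Let $m=\lfloor R/(\epsilon\sqrt d)\rfloor$ and $\mathbb T=(\mathbb Z/2m\mathbb Z)^d$. Map $\mathbb T$ into the ball by $u(x)_i=\epsilon\operatorname{dist}(x_i,2m\mathbb Z)$, and put $\Delta_x=\delta_{u(x)}$. For an integer $j\ge1$ and a coordinate direction $e_i$, define

$$D_j(x,i)=\frac{\Delta_{x+je_i}-\Delta_{x-je_i}}{2j},\qquad S_j(x,i)=\frac{\Delta_{x+je_i}+\Delta_{x-je_i}-2\Delta_x}{2j}.$$

Let $[F]^2$ denote the average of $\|F(x,i)\|^2$ over $x\in\mathbb T$ and $i\le d$. We have $D_{2j}(x,i)\pm S_{2j}(x,i)=D_j(x\pm je_i,i)$, so the parallelogram law gives

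$$[D_j]^2=[D_{2j}]^2+[S_{2j}]^2. \tag{9}$$

Also $[D_j]>0$ when $2j\le m$, because the kernel is characteristic.

*Step 2: a Cauchy perturbation has small norm.* Let $X_t$ be the continuous-time simple random walk on $\mathbb Z^d$ with total jump rate one. Let $\tau$ be independent of it, with density $(4\pi)^{-1/2}t^{-3/2}e^{-1/(4t)}$, so that $Ee^{-s\tau}=e^{-\sqrt s}$. The lattice Cauchy variable $Y=X_\tau$ has characteristic function $e^{-\sqrt{\lambda(\xi)}}$, where $\lambda(\xi)=d^{-1}\sum_i(1-\cos\xi_i)$.

Put $\beta'=(1-\theta/2)\beta$ and

$$V_l(x)=a_l\,(E\Delta_{x+2lY}-\Delta_x),\qquad a_l=\frac{\beta'}{\sqrt2\,l}.$$

The Fourier multiplier that takes $\Delta$ to $V_l$ has squared modulus at most

$$a_l^2\,\lambda(2l\xi)=\frac{\beta'^2}{d}\sum_i\frac{\sin^2(l\xi_i)}{l^2}.$$

The multiplier that takes $\Delta$ to $D_l(\cdot,i)$ has modulus $|\sin(l\xi_i)|/l$. Parseval's identity for Hilbert-valued functions on $\mathbb T$ yields

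$$[V_l]\le\beta'[D_l]. \tag{10}$$

*Step 3: it has large Wasserstein cost.* Since $E|X_t|^2=t$, we have

$$\Pr(|Y|>a)\le E\min(1,\tau/a^2)\le2E(1-e^{-\tau/a^2})\le2/a .$$

Condition on $\tau=a^2s$. The central limit theorem and dominated convergence, with dominating function $\min(1,s)s^{-3/2}$, give

$$a\Pr(|Y|>a)\to\int_0^\infty\Pr(sZ^2>1)\,\frac{ds}{\sqrt{4\pi}\,s^{3/2}}=\frac{EZ}{\sqrt\pi}=\frac{\gamma_d}{\sqrt2}\qquad(a\to\infty).$$

Integrating this tail shows that $E[|Y|;|Y|\le T]=(\gamma_d/\sqrt2+o(1))\log T$.

Let $z_i=\operatorname{dist}(x_i,m\mathbb Z)$. A displacement $y$ with $|y|\le m/2$ crosses at most one fold in coordinate $i$. It does so only if $|y_i|>z_i$, and it then loses at most $2z_i$ in that coordinate. Thus

$$|u(x+y)-u(x)|\ge\epsilon\Big(|y|-2\sum_iz_i\mathbf 1\{|y_i|>z_i\}\Big).$$

Take $y=2lY$ and use $z_i\Pr(2l|Y|>z_i)\le4l$. Uniformly in $x$, and for $l$ in any bounded range,

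$$a_l\,E|u(x+2lY)-u(x)|\ge\sqrt2\,\beta'\epsilon\Big(E\big[|Y|;|Y|\le\tfrac m{4l}\big]-4d\Big)=(\beta'\gamma_d+o(1))\,\epsilon L. \tag{11}$$

This estimate does not involve the kernel.

*Step 4: choice of scales.* To make the perturbation orthogonal to $D$ without creating negative mass, we may need to add a multiple of $S_j$. We now find a scale at which this is affordable.

Let $j_0=\lceil2+2\beta\rceil$, and choose an integer $J\ge0$ with $\beta(1+\theta^2/4)^{-J/2}\le1$. There are two cases.

- Some $j\in\{2j_0,4j_0,\dots,2^Jj_0\}$ has $[S_j]\le(\theta/2)[D_j]$. Take this $j$, and put $l=j$ and $b=\beta$.
- No such $j$ exists. Put $j=j_0$, $l=2^Jj_0$ and $b=0$. Iterating (9) gives $[D_l]\le(1+\theta^2/4)^{-J/2}[D_j]$.

In both cases $j_0\le j\le l\le2^Jj_0$, and (10) gives $[V_l+bS_j]\le\min(\beta,1+b)[D_j]$. Hence there is a pair $(x,i)$ at which

$$D:=D_j(x,i)\ne0,\qquad v_0:=V_l(x)+bS_j(x,i),\qquad\|v_0\|\le\min(\beta,1+b)\,\|D\| .$$

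*Step 5: the three measures.* Let $\zeta=\langle v_0,D\rangle/\|D\|^2$, so that $|\zeta|\le1+b$. Put $w_0=u(x)$ and

$$A_\pm=\Delta_x+S_j(x,i)\pm D=\Big(1-\frac1j\Big)\Delta_x+\frac1j\Delta_{x\pm je_i},\qquad Q=\Delta_x+(1+b)S_j(x,i)-\zeta D+V_l(x).$$

In $Q$, the coefficients of $\Delta_{x\pm je_i}$ are $(1+b\mp\zeta)/(2j)\ge0$. The coefficient of $E\Delta_{x+2lY}$ is $a_l$, and that of $\Delta_x$ is $1-(1+b)/j-a_l>0$. So $Q$ is a probability measure with an atom at $w_0$, as are $A_\pm$.

The vector $v=v_0-\zeta D$ is orthogonal to $D$ and has norm at most $\beta\|D\|$. Since $u$ is $\epsilon$-Lipschitz, $W(A_\pm,w_0)\le\epsilon$. Finally, $W(Q,w_0)$ is at least the left side of (11), and $\beta'>(1-\theta)\beta$. ∎

**Proof of Theorem 1.3(1)** Given $\beta<B_\alpha$, choose a rational $p\le\alpha$ with $\beta<B_p$. List the measures of Lemma 1.9 in proportions $(\frac{1-p}2,\frac{1-p}2,p)$. By Lemma 1.7, $\pi^*=Q$. So $M(\rho)\ge(1-\theta)\beta\gamma_dL$ for every kernel once $L\ge L_0$. Now let $\beta\uparrow B_\alpha$ and $\theta\downarrow0$. ∎

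The log-concave case uses a discrete square-function estimate of the type in Dorronsoro (1985).

**Proof of Theorem 1.3(2)** Work on a line through the origin. Suppose $M^{\rm lc}(\rho)\le M:=c_0\alpha\sqrt L$, where $L$ is large and in particular $M\geq1$. We derive a contradiction for a small absolute $c_0$.

Let $m=\lfloor R/\epsilon\rfloor$, and let $U_j$ be uniform on $[j\epsilon,(j+1)\epsilon]$ for $-m\le j<m$. For $|j|<m$, put $G_j=U_j-U_{j-1}$ and $N_j=(U_j+U_{j-1})/2$. Both $U_{j-1}$ and $U_j$ are good for $w_0=j\epsilon$. We claim that if $Q$ is uniform on an interval and $t=W(Q,j\epsilon)\ge4M\epsilon$, then

$$\|Q-N_j\|\ge\frac{\alpha t}{4M\epsilon}\,\|G_j\| . \tag{12}$$

To see this, let $\lambda=2M\epsilon/t$ and $z=(1-\lambda)N_j+\lambda Q$. Then $W(z,j\epsilon)\ge2M\epsilon$. By the first-order condition, $z$ is the weighted geometric median of $U_{j-1},U_j,Q$ with weights

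$$\tfrac{1-\lambda}2\|z-U_{j-1}\|,\qquad\tfrac{1-\lambda}2\|z-U_j\|,\qquad\lambda\|z-Q\|=\lambda(1-\lambda)\|Q-N_j\| .$$

The first two weights sum to at least $(1-\lambda)\|G_j\|/2$. If (12) fails, the share of $Q$ is therefore less than $\alpha$. The three points are not collinear, because the kernel is characteristic and $Q$ has mass outside the supports of the other two. So the median is unique and depends continuously on the weights. Approximating by rational weights gives $M^{\rm lc}(\rho)\ge2M$, a contradiction. This proves (12).

Let $\mathcal E=\sum_{|j|<m}\|G_j\|^2>0$. Apply (12) with $Q$ the end cell farther from $j\epsilon$. Then $t\ge m\epsilon/2$ and $\|Q-N_j\|\le\sum_i\|G_i\|\le\sqrt{2m\mathcal E}$. Hence $\|G_j\|^2\le128M^2\mathcal E/(\alpha^2m)$. With $T=\lfloor\alpha^2m/(512M^2)\rfloor$, it follows that

$$\sum_{|j|\le m-T}\|G_j\|^2\ge\mathcal E/2 . \tag{13}$$

Let $\mathcal D$ be the set of powers of two in $[8M,T]$. For large $L$ we have $|\mathcal D|\ge L$. For $l\in\mathcal D$ and $|j|\le m-T$, let $Q_{j,l}$ be uniform on $[(j-l)\epsilon,(j+l)\epsilon]$. Then (12), with $t=l\epsilon/2$, and (13) give

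$$\sum_{l\in\mathcal D}\ \sum_{|j|\le m-T}\frac{\|Q_{j,l}-N_j\|^2}{l^2}\ge\frac{L\alpha^2\mathcal E}{128M^2}=\frac{\mathcal E}{128c_0^2}. \tag{14}$$

Now extend $G_j$ by zero. The sequence $(Q_{j,l}-N_j)/l$ is the restriction of a finite convolution of $(G_j)$. For $|\xi|\le\pi$, the multiplier of this convolution has modulus

$$\frac{\big|\,l^{-1}\sum_{i=1}^l\cos((i-\frac12)\xi)-\cos(\xi/2)\big|}{2l\,|\sin(\xi/2)|}\le\pi\min\Big(l|\xi|,\frac1{l|\xi|}\Big).$$

The squares of these bounds, summed over powers of two $l$, total at most an absolute constant. By Parseval's identity, the left side of (14) is at most $C\mathcal E$. This is impossible when $c_0$ is small. ∎

**Proof of Theorem 1.4** By Chernoff's bound, with probability at least $1-e^{-KI(\alpha-\alpha_0,p)}$, at most $(\alpha-\alpha_0)K$ of the original posteriors fail to be good. On that event Theorem 1.2 applies after the replacement. This proves part 1.

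For part 2, apply Lemma 1.9 with $\beta=(1-\theta/2)B_p$ and with $\theta/2$ in place of $\theta$. Write $(P_1,P_2,P_3)=(A_+,A_-,Q)$ and $(q_1,q_2,q_3)=(\frac{1-p}2,\frac{1-p}2,p)$. Put $c_j=q_j/P_j(\{w_0\})$.

Let the parameter set be the union of the three supports, with prior proportional to $\sum_jc_jP_j$. Let each subset observe one symbol $j\in\{1,2,3\}$, with likelihood

$$\Pr(j\mid w)=\frac{c_jP_j(\{w\})}{\sum_lc_lP_l(\{w\})}.$$

The posterior given $j$ is $P_j$, and $\Pr(j\mid w_0)=q_j$. The law of large numbers and Lemma 1.7 give $\Pr[\pi^*=Q]\to1$. ∎

**Proof of Theorem 1.5** Apply Lemma 1.9 with $\beta=\sqrt3$. For large $L$, $Q$ is not good, so $v\ne0$. Put $s=\|v\|/(\sqrt3\|D\|)\in(0,1]$. The measures $A'_\pm=(A_++A_-)/2\pm sD$ are mixtures of $A_\pm$, so they are good. Together with $Q$ they form an equilateral triangle of side $2s\|D\|$.

Split the $K$ indices into three equal blocks and assign one measure to each. The distance matrix, and hence the weight vector, does not depend on the assignment. Assign $Q$ to a block of total weight at least $1/3$. The output then has Wasserstein error at least $W(Q,w_0)/3\ge(1-\theta)\gamma_d\,\epsilon L/\sqrt3$. ∎
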